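# On the Number of Stick Breaks Needed to Identify a Homogeneous NRMI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the stick-breaking weights $V_1,V_2,\ldots$ of a homogeneous normalized random measure with independent increments (hNRMI) is known in terms of its Lévy intensity. We study the inverse problem and ask how many weights are needed to recover the prior. The answer is two for smoothly tempered intensities, namely those that equal a power times a smooth positive function near the origin and whose total mass has all moments. Under a weaker moment condition, and also in the stable case, the law of $(V_1,V_2)$ identifies the prior among all hNRMIs. The law of $V_1$ does not suffice. A continuum of hNRMIs share the beta first break of the normalized stable process, and arbitrarily close to any hNRMI there are two distinct smoothly tempered ones with the same first break. Nevertheless, among smoothly tempered hNRMIs, the Dirichlet and normalized generalized gamma processes are characterized by their first break alone.

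**Keywords:** Bayesian Nonparametrics, Dirichlet process, identifiability, Mellin transform, normalized generalized gamma process, normalized stable process, stick-breaking representation, structural distribution.

## 1 Introduction

Normalizing a completely random measure is a standard way to construct a discrete nonparametric prior (Kingman, 1975; Regazzini et al., 2003). In the homogeneous case one obtains $\tilde p=\sum_{j\ge1}\tilde p_j\delta_{Y_j}$, with i.i.d. locations and with masses governed by a Lévy intensity $\rho$ on $(0,\infty)$. List the masses in size-biased order, that is, in the order in which a sample from $\tilde p$ discovers them. The stick-breaking weights, or *breaks*, are then defined by

$$\tilde p_1=V_1,\qquad \tilde p_j=V_j\prod_{i<j}(1-V_i),\quad j\ge2. \tag{1}$$

They are independent beta variables for the Dirichlet process (Sethuraman, 1994) and for the normalized $\sigma$-stable process (Perman et al., 1992), where $V_1$ is $\mathrm{beta}(1,a)$ and $\mathrm{beta}(1-\sigma,\sigma)$, respectively. Building on Perman et al. (1992), Favaro et al. (2016) describe them for general hNRMIs. Their first formula, with the total mass parameter absorbed into the density $\rho$, is

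$$f_{V_1}(v)=v\int_0^\infty t\,\rho(tv)\,f_T(t(1-v))\,dt, \tag{2}$$

where $f_T$ is the density of the total mass. Conditional densities for $V_2,V_3,\ldots$ follow.

Formula (2) turns one function of a real variable into another, nonlinearly, since $f_T$ depends on $\rho$. It is natural to ask whether this map can be inverted and, if not, how many further breaks are needed. The question has a statistical meaning. The number $K_n$ of distinct values in a sample of size $n$ satisfies

$$\mathbb E[K_n]=\sum_{i=0}^{n-1}\mathbb E[(1-V_1)^i], \tag{3}$$

so specifying the law of $V_1$ amounts to specifying the prior expected number of clusters at every sample size.

The closest earlier result concerns the entire sequence of masses, whose law determines $\rho$ up to a change of scale. See Pitman (2003, Section 4.1), who refers to Pitman and Yor (1992, Lemma 7.5). The law of $V_1$, known as the structural distribution, does not determine a general exchangeable partition (Pitman, 2003, Section 2), but it does determine a regenerative composition structure (Gnedin and Pitman, 2005, Proposition 7.1). The latter class is also parametrized by a Lévy measure, which suggests a positive answer for hNRMIs. There are, moreover, several characterizations of the Dirichlet and Pitman–Yor processes through size-biased sampling (Pitman, 1996; Gnedin et al., 2010; Last, 2020; Gil-Leyva et al., 2026). They impose conditions on the joint law of a pick and of what remains after it. We know of no earlier result on recovering $\rho$ from finitely many breaks.

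We show that two breaks identify an hNRMI under a moment condition, and also in the stable case. This covers every example in Favaro et al. (2016), and nothing is assumed about the competing hNRMI. We then show that one break is not enough, and that counterexamples are dense even if one requires smooth intensities with all moments finite. Finally, within this smooth class, the first break does single out the Dirichlet and normalized generalized gamma processes.

Section 2 fixes notation. Section 3 deals with two breaks, Section 4 with the counterexamples for one break, and Section 5 with the two characterizations. Section 6 lists what is left open, and Section 7 contains the proofs.

## 2 Homogeneous NRMIs and their first two breaks

Let $\mathscr L$ be the set of measures $\rho$ on $(0,\infty)$ with infinite mass and $\int\min\{1,v\}\rho(dv)<\infty$. Let $(J_j)$ be a Poisson process with intensity $\rho\in\mathscr L$, and put $T=\sum_jJ_j$. Then

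$$\mathbb E[e^{-uT}]=e^{-\psi(u)},\qquad \psi(u)=\int(1-e^{-uv})\,\rho(dv).$$

The hNRMI with intensity $\rho$ places the masses $J_j/T$ at independent locations drawn from a fixed non-atomic probability measure. We write $\rho\simeq\rho'$ if $\rho'$ is the image of $\rho$ under a dilation $v\mapsto cv$. Such intensities give the same hNRMI. Convergence of intensities means pointwise convergence of their Laplace exponents $\psi$.

We shall work with the Mellin transforms

$$M(s)=\int v^s\rho(dv),\qquad N(s)=\mathbb E[T^{-s}].$$

For $\operatorname{Re}s>0$ with $N(\operatorname{Re}s)<\infty$, and for all real $s>0$,

$$\Gamma(s)N(s)=\int_0^\infty u^{s-1}e^{-\psi(u)}\,du. \tag{4}$$

Define measures on $(0,\infty)$ and $(0,\infty)^2$ by

$$\Lambda_1(B)=\mathbb E[\rho(TB)],\qquad \Lambda_2(B_1\times B_2)=\mathbb E[\rho(TB_1)\rho(TB_2)].$$

If $\rho$ has a density, then $\Lambda_1$ has density $\mathbb E[T\rho(vT)]$. Furthermore,

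$$\int y^s\,d\Lambda_1=M(s)N(s),\qquad \int y_1^{s_1}y_2^{s_2}\,d\Lambda_2=M(s_1)M(s_2)N(s_1+s_2). \tag{5}$$

These identities hold in $(0,\infty]$ for real arguments, and for complex arguments under absolute convergence.

**Lemma 1.** *Two intensities in $\mathscr L$ give the same law of $V_1$ if and only if their measures $\Lambda_1$ are proportional, in which case the measures are equal. The law of $(V_1,V_2)$ determines $\Lambda_2$.*

### 2.1 Smoothly tempered intensities

**Definition 1.** For $\sigma\in[0,1)$, the class $\mathscr S_\sigma$ consists of those $\rho\in\mathscr L$ such that

1. $\rho(dv)=v^{-1-\sigma}g(v)\,dv$ on some interval $(0,\delta)$, with $g\in C^\infty[0,\delta)$ and $g(0)>0$;
2. $\int_1^\infty v^n\rho(dv)<\infty$ for every $n$.

Members of $\mathscr S=\bigcup_\sigma\mathscr S_\sigma$ are called *smoothly tempered*.

Each $\mathscr S_\sigma$ is closed under dilations. The class $\mathscr S_0$ contains the Dirichlet process, with $g(v)=ae^{-v}$, and the generalized Dirichlet process of Lijoi et al. (2005), with $g(v)=a\sum_{j=1}^\gamma e^{-jv}$. For $\sigma>0$, the class $\mathscr S_\sigma$ contains the normalized generalized gamma process (Lijoi et al., 2007), with $g(v)=ae^{-\tau v}/\Gamma(1-\sigma)$ and $\tau>0$. The normalized inverse-Gaussian process is the case $\sigma=1/2$.

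### 2.2 The normalized stable process

Put $k(s)=s/\Gamma(1-s)$, so that

$$\int_0^\infty(1-e^{-uv})\,k(s)v^{-1-s}\,dv=u^s,\qquad 0<\operatorname{Re}s<1. \tag{6}$$

The normalized $\sigma$-stable process, $\sigma\in(0,1)$, has intensity $k(\sigma)v^{-1-\sigma}dv$ and $N(s)=\Gamma(1+s/\sigma)/\Gamma(1+s)$. It does not belong to $\mathscr S$. For later use, Stirling's formula gives

$$|k(\sigma+i\omega)|=O\big(|\omega|^{\sigma+1/2}e^{\pi|\omega|/2}\big),\qquad|\omega|\to\infty. \tag{7}$$

## 3 Identification from two breaks

By Lemma 1, two breaks reveal two jumps divided by a common independent factor. This is the setting of Kotlarski's lemma (Kotlarski, 1967), and part (a) below adapts its proof. Here the measures are infinite, and their transforms are allowed to vanish.

**Proposition 1.** *Let $\rho\in\mathscr L$, and suppose that either*

*(a) $M(s_0)<\infty$ and $N(2s_0)<\infty$ for some $s_0>0$, or*

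*(b) $\rho$ is a stable intensity.*

*If $\rho'\in\mathscr L$ gives the same law of $(V_1,V_2)$ as $\rho$, then $\rho'\simeq\rho$. Condition (a) holds for every $\rho\in\mathscr S$.*

Neither intensity is required to have a density in (a). The proposition also has a sampling interpretation. The probability of a given partition into two blocks of sizes $m$ and $n$ is $\mathbb E[\tilde p_1^{\,m-1}\tilde p_2^{\,n-1}(1-\tilde p_1)]$, and these moments determine the law of $(V_1,V_2)$. Under (a) or (b), therefore, the probabilities of two-block partitions determine those of all partitions.

## 4 Distinct priors with the same first break

### 4.1 The normalized stable process

**Proposition 2.** *Let $\sigma\in(0,1)$. Each of the following constructions gives a non-stable intensity for which $V_1\sim\mathrm{beta}(1-\sigma,\sigma)$.*

*(i) For every sufficiently large $\lambda$, and for suitable $a>0$ and $\epsilon\in(0,1)$ depending on $\lambda$,*

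$$\rho(dv)=a\,v^{-1-\sigma}\{1+\epsilon\cos(\lambda\log v)\}\,dv.$$

*(ii) For every $q>1$ sufficiently close to $1$, the intensity whose Laplace exponent is the solution $\psi$ of*

$$\log q\,\sum_{j\in\mathbb Z}q^j\exp\{-q^j\psi(u)\}=u^{-\sigma}. \tag{8}$$

These priors have exactly the same $\mathbb E[K_n]$ as the normalized stable process for every $n$, yet their realizations are qualitatively different. By the law of large numbers for Poisson processes, $\#\{j:\tilde p_j>x\}\sim\rho(Tx,\infty)$ almost surely as $x\to0$. Hence in (i) the quantity $x^\sigma\#\{j:\tilde p_j>x\}$ almost surely has no limit, whereas it converges in the stable case.

*Remark.* A multiplicative convolution erases a log-periodic perturbation of a power when the Mellin transform of the filter vanishes at the corresponding frequency. This linear mechanism is analyzed in Jacobsen et al. (2009). In our problem the filter is the law of $T$, which is dictated by $\rho$, and in the stable case its transform has no zero on the relevant line. The perturbation has to create the zero that conceals it.

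### 4.2 Smoothly tempered processes

The intensities in Proposition 2 have heavy tails and oscillate indefinitely at the origin. The next result removes both features and shows that the phenomenon occurs throughout the class of hNRMIs.

**Proposition 3.** *Let $\rho\in\mathscr L$ and $\sigma\in(0,1)$. There are sequences $(\rho_l)$ and $(\rho_l')$ in $\mathscr S_\sigma$, both converging to $\rho$, such that for every $l$ the intensities $\rho_l$ and $\rho_l'$ give the same law of $V_1$ but different laws of $(V_1,V_2)$.*

Propositions 1 and 3 together show that **the number of breaks needed to identify all smoothly tempered hNRMIs is exactly two**. By (3), no neighbourhood of any hNRMI, including the Dirichlet process, is parametrized injectively by the sequence $(\mathbb E[K_n])_{n\ge1}$.

## 5 Characterizations by the first break

Proposition 3 produces pairs near a given prior, and leaves room for that prior itself to be identified by one break. Within $\mathscr S$, this happens for the two most common models. The proofs study the factorization $M(s)N(s)$ in (5) through entire functions, in the manner of the classical decomposition theory of probability laws (Linnik and Ostrovskii, 1977).

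### 5.1 The Dirichlet process

**Proposition 4.** *If $\rho\in\mathscr S$ and $V_1\sim\mathrm{beta}(1,a)$, then the hNRMI is the Dirichlet process with total mass parameter $a$.*

Thus, in $\mathscr S$, the identities $\mathbb E[K_n]=\sum_{i<n}a/(a+i)$ for all $n$ force all the breaks to be independent and identically distributed.

### 5.2 The normalized generalized gamma process

**Proposition 5.** *If $\rho\in\mathscr S$ gives the same law of $V_1$ as a normalized generalized gamma process with $\sigma\in(0,1)$ and $\tau>0$, then the two hNRMIs have the same law.*

## 6 Concluding remarks

For smoothly tempered hNRMIs, the first two distributions in the stick-breaking representation determine all the others, and the second is in general indispensable. Three questions are not settled here. We do not know whether Proposition 1 holds for every $\rho\in\mathscr L$. We do not know whether Propositions 4 and 5 remain true for competitors outside $\mathscr S$. Finally, the pairs in Proposition 3 have $\sigma>0$, so identification from one break within $\mathscr S_0$ is open, in particular for the generalized Dirichlet process with $\gamma\ge2$.

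## 7 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 7.1 Proof of Lemma 1

This is the Palm calculation of Perman et al. (1992). Given the jumps, the first pick is $J_j$ with probability $J_j/T$, and the second is then $J_l$ with probability $J_l/(T-J_j)$. By the Mecke formula, $\tilde p_1/(1-\tilde p_1)$ and $(\tilde p_1,\tilde p_2)/(1-\tilde p_1-\tilde p_2)$ have the respective laws

$$\frac{y}{1+y}\,\Lambda_1(dy),\qquad \frac{y_1}{1+y_1+y_2}\,\frac{y_2}{1+y_2}\,\Lambda_2(dy_1,dy_2).$$

These variables are one-to-one functions of $V_1$ and $(V_1,V_2)$, and the displayed weights are strictly positive. Since proportional probability measures are equal, the lemma follows. ∎

### 7.2 Transforms of smoothly tempered intensities

We record four facts about $\rho\in\mathscr S_\sigma$.

**(F1)** For real $x$, $M(x)<\infty$ if and only if $x>\sigma$. Subtracting Taylor polynomials of $g$ near the origin continues $M$ meromorphically to $\mathbb C$. Its only possible poles are simple ones at $\sigma-n$, $n\ge0$, with residues $g^{(n)}(0)/n!$. Hence $M(s)/\Gamma(s-\sigma)$ is entire and equals $(-1)^ng^{(n)}(0)$ at $\sigma-n$.

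**(F2)** If $\sigma>0$, the difference $\rho(dv)-g(0)v^{-1-\sigma}dv$ has finite total variation. Thus $\psi(u)-g(0)u^\sigma/k(\sigma)$ is bounded. By (4) and the finiteness of all positive moments of $T$, the function $N$ is entire. Also by (4), $N(x)\le e^{Cx\log x}$ for $x\ge2$.

**(F3)** If $\sigma=0$, apply Watson's lemma to $\psi'(u)=\int e^{-uv}v\,\rho(dv)$ and integrate. For some real $d$, this gives the asymptotic expansion

$$\psi(u)\sim g(0)\log u+d-\sum_{n\ge1}\frac{g^{(n)}(0)}{n}\,u^{-n},\qquad u\to\infty. \tag{9}$$

In particular, $N$ is analytic on $\operatorname{Re}s<g(0)$.

**(F4)** If $M(n)\le e^{Cn\log n}$ for $n\ge2$, then $\mathbb E[T^n]$ obeys a bound of the same form. Indeed, the $M(n)$ are the cumulants of $T$. So $\mathbb E[T^n]$ is a sum of at most $n^n$ products $\prod_iM(n_i)$ with $\sum_in_i=n$.

### 7.3 Proof of Proposition 1

Primes refer to $\rho'$. By Lemma 1, $\Lambda_2'=\Lambda_2$.

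(a) By (5), both $M'(s_0)$ and $N'(2s_0)$ are finite. For small real $t$, the functions

$$m(t)=\frac{M'(s_0+it)}{M(s_0+it)},\qquad r(t)=\frac{N(2s_0+it)}{N'(2s_0+it)}$$

are well defined, continuous and nonzero. Equation (5) gives $m(t_1)m(t_2)=r(t_1+t_2)$, and hence

$$r(t_1)r(t_2)=r(0)\,r(t_1+t_2)$$

near the origin. Since $r(-t)=\overline{r(t)}$, it follows that $r(t)=r(0)c^{it}$ for small $t$ and some $c>0$.

Thus $N(s)-Cc^sN'(s)$ vanishes on a segment of the line $\operatorname{Re}s=2s_0$. This function is analytic on $0<\operatorname{Re}s<2s_0$ and continuous on the closed strip. By Schwarz reflection and the identity theorem, it vanishes throughout. Taking $s=0$ gives $C=1$. On the imaginary axis the identity says that $\log T'$ and $\log(cT)$ have the same characteristic function. So $T'$ and $cT$ have the same Lévy measure, that is, $\rho'\simeq\rho$.

For $\rho\in\mathscr S_\sigma$, condition (a) follows from (F1)–(F3). Take $s_0=1$ if $\sigma>0$, and $s_0<g(0)/2$ if $\sigma=0$.

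(b) For a $\sigma$-stable intensity, $\Lambda_2$ is finite on each set $(y_1,\infty)\times(y_2,\infty)$ with $y_1,y_2>0$. The expectation

$$\mathbb E\big[\{y^\sigma\rho'(yT',\infty)-\rho'(T',\infty)\}^2\big]$$

is a linear combination of such values of $\Lambda_2'$. It therefore equals the corresponding expectation for $\rho$, which is zero. Hence there is $t>0$ such that $\rho'(yt,\infty)=y^{-\sigma}\rho'(t,\infty)$ for all rational $y>0$. By monotonicity this holds for all $y>0$, so $\rho'$ is $\sigma$-stable. ∎

### 7.4 Proof of Proposition 2

We prove a more general form of (i), which is also needed for Proposition 3. Fix $\sigma\in(0,1)$. For a finite set $\Omega\subset(0,\infty)$ and $\varepsilon\in\mathbb C^\Omega$, put

$$Q_\varepsilon(v)=\operatorname{Re}\sum_{\omega\in\Omega}\varepsilon_\omega v^{-i\omega},\qquad \rho_\varepsilon(dv)=k(\sigma)v^{-1-\sigma}\{1+Q_\varepsilon(v)\}\,dv.$$

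The set $O_\Omega=\{\varepsilon:\inf_v(1+Q_\varepsilon(v))>0\}$ is open and convex, and contains $0$. For $\varepsilon\in O_\Omega$, let $T_\varepsilon$ be the total mass under $\rho_\varepsilon$. By (6), its Laplace exponent is

$$\psi_\varepsilon(u)=u^\sigma+\operatorname{Re}\sum_{\omega\in\Omega}\frac{k(\sigma)}{k(\sigma+i\omega)}\,\varepsilon_\omega u^{\sigma+i\omega},\qquad u>0. \tag{10}$$

For a positive random variable $T$ with $\mathbb E[T^{-\sigma}]<\infty$, write

$$\phi_\omega(T)=\frac{\mathbb E[T^{-\sigma-i\omega}]}{\mathbb E[T^{-\sigma}]},\qquad \phi(T)=(\phi_\omega(T))_{\omega\in\Omega}.$$

Products and quotients of vectors are taken coordinatewise, and differentials are real-linear. Define

$$F(\varepsilon)=\varepsilon\,\phi(T_\varepsilon).$$

The measure $\Lambda_1$ of $\rho_\varepsilon$ is $\mathbb E[T_\varepsilon^{-\sigma}]\,\rho_{F(\varepsilon)}$. By Lemma 1, parameters with the same value of $F$ give the same law of $V_1$.

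Call $\eta\in O_\Omega$ *generic* if $\phi(T_\eta)$ has no zero coordinate and $DF(\eta)$ is invertible. The point $0$ is generic, because $DF(0)$ is multiplication by $\phi(T_0)$ and $\Gamma(1+s/\sigma)/\Gamma(1+s)$ does not vanish on $\operatorname{Re}s=\sigma$. By (4) and (10), $\phi(T_\varepsilon)$ is real analytic in $\varepsilon$. Generic points are therefore dense in $O_\Omega$. When $\Omega$ is empty, its single parameter point counts as generic.

**Lemma 2.** *Let $\eta\in O_\Omega$ be generic. For every sufficiently large $\lambda$ with $\phi_\lambda(T_\eta)\ne0$, there is $\varepsilon\in O_{\Omega\cup\{\lambda\}}$ such that*

$$F(\varepsilon)=F(\eta,0),\qquad\varepsilon_\lambda\neq0,\qquad\phi_\lambda(T_\varepsilon)=0,$$

*and $DF(\varepsilon)$ is invertible. Moreover, $\varepsilon$ can be chosen so that $|\varepsilon-(\eta,0)|\to0$ as $\lambda\to\infty$.*

*Proof.* For $x=(\xi,z)\in\mathbb C^\Omega\times\mathbb C$ near $x_0=(\eta,0)$, set

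$$\Psi_x(u)=\psi_\xi(u)+\operatorname{Re}(zu^{\sigma+i\lambda}),\qquad I_\omega(x)=\int_0^\infty u^{\sigma+i\omega-1}e^{-\Psi_x(u)}\,du,$$

and

$$H(x)=\left(\Big(\xi_\omega\,\frac{\Gamma(\sigma)I_\omega(x)}{\Gamma(\sigma+i\omega)I_0(x)}\Big)_{\omega\in\Omega},\ I_\lambda(x)\right).$$

At this stage $\Psi_x$ need not be a Laplace exponent. We have $H(x_0)=(F(\eta),I_\lambda(x_0))$, and we want to solve $H(x)=(F(\eta),0)$.

*Step 1: uniform local invertibility.* On a ball about $x_0$ that does not depend on $\lambda$, we have $cu^\sigma\le\Psi_x(u)\le Cu^\sigma$. Differentiating under the integral sign shows that the first and second derivatives of $H$ are bounded there, uniformly in $\lambda$. The derivative of $I_\omega$ at $x_0$ in the direction $(0,w)$ is

$$-\frac12\int_0^\infty u^{2\sigma+i\omega-1}\big(wu^{i\lambda}+\bar wu^{-i\lambda}\big)e^{-\psi_\eta(u)}\,du.$$

Let $\lambda\to\infty$ and use the Riemann–Lebesgue lemma in the variable $\log u$. For $\omega\in\Omega\cup\{0\}$ this derivative tends to $0$. For $\omega=\lambda$ it tends to $-\kappa\bar w$, where $\kappa=\frac12\int_0^\infty u^{2\sigma-1}e^{-\psi_\eta(u)}du>0$. The derivative of $I_\lambda$ with respect to $\xi$ tends to $0$ for the same reason. Hence $DH(x_0)$ converges to the invertible map

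$$(\zeta,w)\mapsto(DF(\eta)\zeta,\,-\kappa\bar w).$$

The inverse function theorem thus applies with constants independent of large $\lambda$. Every $y$ with $|y-H(x_0)|\le c$ equals $H(x)$ for some $x$ with $|x-x_0|\le C|y-H(x_0)|$ and with $DH(x)$ invertible.

*Step 2: the size of $I_\lambda(x_0)$.* Let $b=\inf(1+Q_\eta)$. As a finite linear combination of complex powers of $u$, the function $\psi_\eta$ continues analytically to $|\arg u|<\pi$. The difference $\psi_\eta(u)-bu^\sigma$ is a Laplace exponent, so its real part is nonnegative on $\operatorname{Re}u\ge0$. Therefore

$$\operatorname{Re}\psi_\eta(re^{i\theta})\ge b\cos(\pi\sigma/2)\,r^\sigma,\qquad|\theta|\le\pi/2.$$

By (10), $r^{-\sigma}\psi_\eta(re^{i\theta})$ is continuous in $\theta$, uniformly in $r$. So a bound $\operatorname{Re}\psi_\eta(re^{i\theta})\ge cr^\sigma$ persists for $|\theta|\le\theta_0$, with some $\theta_0>\pi/2$. Rotating the path of integration to $\arg u=\theta_0$ yields

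$$|I_\lambda(x_0)|\le Ce^{-\theta_0\lambda}.$$

*Step 3: conclusion.* For large $\lambda$, Steps 1 and 2 give a solution $x=(\xi,z)$ of $H(x)=(F(\eta),0)$ with $|x-x_0|\le Ce^{-\theta_0\lambda}$. Put

$$\varepsilon=\big(\xi,\ z\,k(\sigma+i\lambda)/k(\sigma)\big).$$

Since $\theta_0>\pi/2$, (7) shows that $|\varepsilon-(\eta,0)|\to0$. Thus $\varepsilon\in O_{\Omega\cup\{\lambda\}}$ for large $\lambda$, and $\psi_\varepsilon=\Psi_x$. By (4), $\phi_\lambda(T_\varepsilon)=0$ and $F(\varepsilon)=(F(\eta),0)=F(\eta,0)$.

If $z=0$, then $F(\xi)=F(\eta)$, and local injectivity of $F$ forces $\xi=\eta$. This would give $\phi_\lambda(T_\eta)=0$, which is excluded. So $\varepsilon_\lambda\ne0$.

Finally, in the coordinates $x$, the maps $F$ and $H$ differ only in their last component. That of $F$ is $I_\lambda$ times a smooth factor that is nonzero at the solution. As $I_\lambda$ vanishes there, its differential is a nonzero complex multiple of $DI_\lambda$. Hence $DF(\varepsilon)$ is invertible. ∎

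*Proof of (i).* Apply Lemma 2 with $\Omega$ empty. The condition $\phi_\lambda(T_0)\neq0$ holds for every $\lambda$. A dilation removes the phase of $\varepsilon_\lambda$ and gives the stated form, with $\epsilon=|\varepsilon_\lambda|$.

*Proof of (ii).* The left side of (8) decreases continuously from $\infty$ to $0$ as a function of $\psi(u)>0$, so (8) has a unique positive solution. Put $\kappa=2\pi/\log q$. By Poisson summation,

$$G(\zeta):=\log q\sum_{j\in\mathbb Z}q^je^{\zeta}\exp\{-q^je^\zeta\}=\sum_{m\in\mathbb Z}\Gamma(1-im\kappa)\,e^{im\kappa\zeta}.$$

With $\zeta=\log\psi(u)$ and $x=\sigma\log u$, equation (8) reads $\zeta=x+\log G(\zeta)$.

Fix $\pi\sigma/2<\theta_1<\theta_2<\pi/2$. By Stirling's formula, $\log G$ and its derivative tend to $0$ uniformly on $|\operatorname{Im}\zeta|\le\theta_2$ as $q\downarrow1$. The contraction principle gives a solution $\zeta=x+p(x)$ for $|\operatorname{Im}x|\le\theta_1$. Here $p$ is analytic, real on $\mathbb R$, periodic with period $\log q$, and uniformly small. Expanding $e^p$ in a Fourier series, we get

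$$\psi(u)=\sum_{m\in\mathbb Z}z_mu^{s_m},\qquad s_m=\sigma+im\sigma\kappa,\qquad |z_m|\le2e^{-|m|\kappa\theta_1},$$

with $z_{-m}=\bar z_m$ and $z_0\to1$.

Because $\theta_1>\pi\sigma/2$, (7) implies $\sum_{m\neq0}|z_mk(s_m)|\to0$. So for $q$ near $1$, the function $\sum_mz_mk(s_m)v^{-1-s_m}$ lies between two positive multiples of $v^{-1-\sigma}$. It is the density of an intensity in $\mathscr L$, whose Laplace exponent is $\psi$ by (6). This intensity is not stable, since $G$ is not constant.

Now $\psi(q^{1/\sigma}u)=q\psi(u)$. Splitting (4) into periods and using (8), we find for $m\ne0$

$$\Gamma(s_m)N(s_m)=\int_1^{q^{1/\sigma}}u^{s_m-1}\sum_jq^je^{-q^j\psi(u)}\,du=\frac1{\log q}\int_1^{q^{1/\sigma}}u^{im\sigma\kappa-1}\,du=0.$$

The density of $\Lambda_1$ is $\sum_mz_mk(s_m)N(s_m)v^{-1-s_m}$, and it therefore reduces to a multiple of $v^{-1-\sigma}$. By Lemma 1, $V_1$ has the same law as in the stable case. ∎

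### 7.5 Proof of Proposition 3

The main step is to temper a pair given by Lemma 2 while keeping the first breaks exactly equal in law. We look for a signed density $\nu$ such that

$$\rho_1(v)\propto\mathbb E[T_2\,\nu(vT_2)],\qquad\rho_2(v)\propto\mathbb E[T_1\,\nu(vT_1)], \tag{11}$$

where $T_j$ is the total mass under $\rho_j$. Take $T_1$ and $T_2$ independent. Both measures $\Lambda_1$ then have density proportional to $\mathbb E[T_1T_2\,\nu(vT_1T_2)]$, so Lemma 1 applies. This use of commutativity is familiar from blind deconvolution. Here (11) is a fixed point problem, and the positivity of $\rho_1$ and $\rho_2$ has to be proved.

**Lemma 3.** *Let $\varepsilon^1,\varepsilon^2\in O_\Omega$ satisfy $F(\varepsilon^1)=F(\varepsilon^2)$. Suppose that $\phi(T_{\varepsilon^1})$ has no zero coordinate and that $J=DF(\varepsilon^2)$ is invertible. Then there is a sequence of pairs $\rho_1,\rho_2\in\mathscr S_\sigma$, each pair giving the same law of $V_1$, along which $\rho_j\to\rho_{\varepsilon^j}$ and $\phi(T_j)\to\phi(T_{\varepsilon^j})$ for $j=1,2$.*

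*Proof. Step 1: the domain.* Let $\Delta\subset O_\Omega$ be a closed ball of radius $\delta$ about $\varepsilon^2$. For small $\delta$, the map

$$\varepsilon\mapsto\varepsilon-J^{-1}\{F(\varepsilon)-F(\varepsilon^1)\} \tag{12}$$

sends $\Delta$ into the concentric ball of radius $\delta/2$. Let $D\subset\mathbb C^\Omega$ be a closed ball whose interior contains $\varepsilon/\phi(T_{\varepsilon^1})$ for all $\varepsilon\in\Delta$. Choose $b\in(0,1/2]$ such that $2b\le1+Q_\varepsilon\le1/(2b)$ for all $\varepsilon\in\Delta\cup\{\varepsilon^1\}$.

Let $\mathscr K$ be the set of laws of positive random variables $T$ satisfying

$$e^{-u^\sigma/b}\le\mathbb E[e^{-uT}]\le e^{1-bu^\sigma},\qquad u>0. \tag{13}$$

We write $T\in\mathscr K$ when the law of $T$ belongs to this set. It is nonempty, convex and weakly closed. The two bounds give tightness at $\infty$ and at $0$, so it is weakly compact. By (4), each negative moment is bounded above and away from zero on $\mathscr K$. Write

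$$\mathbb E^*[\,\cdot\,]=\mathbb E[T^{-\sigma}\,\cdot\,]/\mathbb E[T^{-\sigma}].$$

By uniform integrability, $\mathbb E^*[f(T)]$ is continuous on $\mathscr K$ for bounded continuous $f$. In particular, $\phi$ is continuous. Uniformly on $\mathscr K$, we also have

$$ce^{-u^\sigma/b}\le\mathbb E^*[e^{-uT}]\le Ce^{-bu^\sigma/2}. \tag{14}$$

The lower bound follows from (13) and $T^{-\sigma}\ge e^{-T}$, and the upper bound from (13) and the Cauchy–Schwarz inequality.

*Step 2: tempered densities.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. For large $R$ put

$$\chi_R(v)=\chi(\log v/\log R),\qquad G_\gamma(v)=e^{-v/R^3}+\chi_R(v)Q_\gamma(v).$$

For $T\in\mathscr K$, $\gamma\in D$ and $\varepsilon\in\Delta\cup\{\varepsilon^1\}$, define

$$g(v)=\mathbb E^*[G_\gamma(vT)]+\chi_R(v)\,Q_{\varepsilon-\gamma\phi(T)}(v). \tag{15}$$

The last term is a correction that will vanish at the fixed point. Since $\mathbb E^*[Q_\gamma(vT)]=Q_{\gamma\phi(T)}(v)$,

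$$g(v)=\mathbb E^*[e^{-vT/R^3}]+\chi_R(v)Q_\varepsilon(v)+\mathbb E^*\big[\{\chi_R(vT)-\chi_R(v)\}Q_\gamma(vT)\big]. \tag{16}$$

All the estimates that follow are uniform in $(T,\gamma,\varepsilon)$.

Suppose $v\le R^2$. The first term in (16) is $1+O(R^{-\sigma})$, because $1-e^{-y}\le y^\sigma$. The last term is at most $C\,\mathbb E^*|\log T|/\log R=O(1/\log R)$ in absolute value. Hence

$$g(v)=1+\chi_R(v)Q_\varepsilon(v)+o(1),\qquad\text{uniformly for }v\le R^2. \tag{17}$$

Note that $1+\chi_RQ_\varepsilon$ lies between $2b$ and $1/(2b)$.

Suppose $v\ge R^2$. Then $\chi_R(v)=0$ and $\chi_R(vT)\le e^{1-vT/R}$. By (14), the absolute value of the last term in (16), divided by the first term, is at most

$$C\exp\big\{-(v/R)^\sigma\,(b/2-R^{-2\sigma}/b)\big\}.$$

This tends to $0$ uniformly for $v\ge R^2$. So for large $R$,

$$0<g(v)\le2\,\mathbb E^*[e^{-vT/R^3}]\le C\exp\{-b(v/R^3)^\sigma/2\},\qquad v\ge R^2. \tag{18}$$

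Thus, for large $R$, we have $0<g\le1/b$ everywhere and $g\ge b$ on $(0,R^2]$. Consequently $k(\sigma)v^{-1-\sigma}g(v)\,dv$ belongs to $\mathscr L$, and its Laplace exponent lies between $bu^\sigma-1$ and $u^\sigma/b$. The law of its total mass, which we denote by $S_R(T,\gamma,\varepsilon)$, therefore belongs to $\mathscr K$.

For each $v$, the value $g(v)$ is continuous in $(T,\gamma,\varepsilon)$. Dominated convergence in the Laplace exponent then shows that $S_R$ is continuous. Moreover, (17) gives $g(v)\to1+Q_\varepsilon(v)$ for each fixed $v$, uniformly in the parameters. By dominated convergence, first in the Laplace exponent and then in (4),

$$\phi(S_R(T,\gamma,\varepsilon))\to\phi(T_\varepsilon)\quad\text{uniformly, as }R\to\infty. \tag{19}$$

*Step 3: the fixed point.* Map $(T_1,T_2,\gamma,\varepsilon)\in\mathscr K^2\times D\times\Delta$ to the point with components

$$\hat T_1=S_R(T_2,\gamma,\varepsilon^1),\qquad \hat T_2=S_R(T_1,\gamma,\varepsilon),$$

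$$\hat\gamma=\varepsilon/\phi(\hat T_1),\qquad\hat\varepsilon=\varepsilon-J^{-1}\{\varepsilon\,\phi(\hat T_2)-\varepsilon^1\phi(\hat T_1)\}.$$

By (19), $\phi(\hat T_1)$ has no zero coordinate for large $R$. Also, $\hat\gamma$ converges uniformly to $\varepsilon/\phi(T_{\varepsilon^1})$, and $\hat\varepsilon$ converges uniformly to (12). For large $R$ we thus have a continuous self-map of a compact convex subset of a locally convex space. The Schauder–Tychonoff theorem provides a fixed point.

At the fixed point, $\varepsilon=\gamma\,\phi(T_1)$ and $\varepsilon\,\phi(T_2)=\varepsilon^1\phi(T_1)$. Substituting the first equation into the second and cancelling $\phi(T_1)$ gives $\varepsilon^1=\gamma\,\phi(T_2)$. The correction term in (15) therefore vanishes for both intensities. They satisfy (11) with $\nu(v)=v^{-1-\sigma}G_\gamma(v)$. Since $G_\gamma$ is bounded, Fubini's theorem justifies the argument following (11), and the two first breaks have the same law.

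By (18), $T_1$ and $T_2$ have moments of all orders. The function $G_\gamma$ is smooth on $[0,\infty)$, has bounded derivatives of every order, and equals $1$ at the origin. Hence $v\mapsto\mathbb E^*[G_\gamma(vT_j)]$ is smooth on $[0,\infty)$ and equals $1$ at the origin. So $\rho_1,\rho_2\in\mathscr S_\sigma$.

Finally, let $\delta\to0$ and let $R=R(\delta)\to\infty$ sufficiently fast. The required convergence follows from (17) and (19). ∎

*Completion of the proof.* Convergence of Laplace exponents is metrizable, as it can be checked at rational arguments, so we may approximate in successive steps.

First, $\rho$ can be approximated by dilations of intensities $\rho_\eta$ with $\eta$ generic. By truncation and smoothing, its Laplace exponent is a limit of Laplace exponents $\psi_f$ of nonzero continuous densities $f$ with compact support in $(0,\infty)$. For such $f$ we have $\psi_f(u)\le C\min\{1,u\}$, and hence

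$$\sum_{j\in\mathbb Z}q^{j\sigma}\psi_f(q^{-j}u)\to\psi_f(u),\qquad q\to\infty.$$

The left side is the Laplace exponent of the density $v^{-1-\sigma}\sum_j(q^jv)^{1+\sigma}f(q^jv)$. The last sum is continuous, nonnegative and periodic in $\log v$, so it is a uniform limit of strictly positive trigonometric polynomials in $\log v$. After a dilation, the resulting intensity has the form $\rho_\eta$ with $\eta\in O_\Omega$. An arbitrarily small change makes $\eta$ generic.

Now fix a generic $\eta$. The function $\lambda\mapsto\phi_\lambda(T_\eta)$ is real analytic and equals $1$ at $0$, so it is nonzero for arbitrarily large $\lambda$. For such $\lambda$, take $\varepsilon^1=(\eta,0)$ and let $\varepsilon^2$ be given by Lemma 2. Then $\rho_{\varepsilon^2}\to\rho_\eta$ as $\lambda\to\infty$. Lemma 3 yields pairs in $\mathscr S_\sigma$, arbitrarily close to $\rho_\eta$, with the same law of $V_1$.

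For fixed $\lambda$, along the sequence in Lemma 3, $|\phi_\lambda(T_1)|$ has a positive limit and $|\phi_\lambda(T_2)|$ tends to zero. Since $|\phi_\lambda|$ is invariant under dilations, eventually $\rho_1\not\simeq\rho_2$. By Proposition 1, the laws of $(V_1,V_2)$ differ. ∎

### 7.6 Proof of Proposition 4

Comparing with the gamma intensity $av^{-1}e^{-v}dv$ through Lemma 1 and (5), we obtain

$$M(s)N(s)=a\,\Gamma(s)\Gamma(a-s)/\Gamma(a),\qquad0<\operatorname{Re}s<a.$$

So $M$ is finite for all small positive arguments, and $\rho\in\mathscr S_0$. Letting $s\downarrow0$ gives $g(0)=a$. Put

$$A(s)=\frac{M(s)}{a\Gamma(s)},\qquad B(s)=\frac{\Gamma(a)N(s)}{\Gamma(a-s)}.$$

*Step 1: $A$ and $B$ are entire.* By (F1), $A$ is entire, with $A(0)=1$ and $aA(-n)=(-1)^ng^{(n)}(0)$. Define $b_n$ by the identity of formal power series

$$\sum_{n\ge0}b_nw^n=\exp\Big\{a\sum_{n\ge1}A(-n)\frac{w^n}{n}\Big\}. \tag{20}$$

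By (9), $e^{-\psi(u)}\sim e^{-d}\sum_n(-1)^nb_nu^{-a-n}$. Substituting this into (4) continues $\Gamma(s)N(s)$ meromorphically to $\operatorname{Re}s>0$. Its only possible poles are at $a+n$, with principal parts $e^{-d}(-1)^nb_n/(a+n-s)$. Together with (F3), this shows that $B$ is entire and that

$$B(a+n)=e^{-d}\,\frac{n!\,\Gamma(a)}{\Gamma(a+n)}\,b_n. \tag{21}$$

By analytic continuation, $AB=1$ on $\mathbb C$.

*Step 2: growth.* We have $A(-n)=1/B(-n)>0$, since $N(-n)=\mathbb E[T^n]>0$. All the coefficients in the exponent of (20) are thus positive, and

$$b_n\ge\{aA(-1)\}^n/n!.$$

By (21), $M(a+n)=a\Gamma(a+n)/B(a+n)\le e^{Cn\log n}$ for $n\ge2$. Log-convexity extends this bound to large real arguments, and (F4) gives the same bound for $N(-x)$ with $x$ large. Now $|M(s)|\le M(\operatorname{Re}s)$ and $|N(s)|\le N(\operatorname{Re}s)$ on their half-planes of convergence, and $1/\Gamma$ has order one. Hence

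$$\log|A(s)|\le C(1+|s|)^{3/2}\ \text{ for }\operatorname{Re}s\ge a/2,\qquad \log|B(s)|\le C(1+|s|)^{3/2}\ \text{ for }\operatorname{Re}s\le a/2.$$

*Step 3: reflection.* The function $h(\zeta)=\log|A(a/2-i\zeta)|$ is harmonic on $\mathbb C$. With $K(r)=C(1+r)^{3/2}$, it satisfies $h(\zeta)\le K(|\zeta|)$ on the upper half-plane and $h(\zeta)\ge-K(|\zeta|)$ on the lower one. Write

$$W(\zeta)=h(\zeta)-h(\bar\zeta)=\sum_{n\ge1}w_nr^n\sin n\theta,\qquad\zeta=re^{i\theta}.$$

For $0\le\theta\le\pi$ we have $2K(r)-W\ge0$ and $|\sin n\theta|\le n\sin\theta$. Therefore

$$\Big|\int_0^\pi(2K-W)\sin n\theta\,d\theta\Big|\le n\int_0^\pi(2K-W)\sin\theta\,d\theta=n\{4K(r)-\pi w_1r/2\}.$$

It follows that $w_nr^n=O(r^{3/2})$, so $w_n=0$ for $n\ge2$.

Thus $h(\zeta)=h(\bar\zeta)+w_1\operatorname{Im}\zeta$, and the upper bound $h(\zeta)\le C(1+|\zeta|)^{3/2}$ holds on the whole plane. By the Borel–Carathéodory inequality, the entire function $\log A$ is a polynomial of degree at most one. Since $A(0)=1$ and $A$ is positive on $(0,\infty)$, we get $A(s)=c^s$ for some $c>0$. So $M(s)=ac^s\Gamma(s)$, and uniqueness of Mellin transforms gives $\rho(dv)=av^{-1}e^{-v/c}dv$. ∎

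### 7.7 Proof of Proposition 5

After a dilation, the generalized gamma intensity is $\rho_0(dv)=g_0v^{-1-\sigma}e^{-v}dv$, with $M_0(s)=g_0\Gamma(s-\sigma)$. The subscript $0$ refers to this intensity throughout the proof.

By Lemma 1 and (5), $M(x)N(x)=M_0(x)N_0(x)$ for $x>0$. The right side is finite exactly when $x>\sigma$. Hence $N$ is finite on $(0,\infty)$, and $M(x)$ is finite exactly when $x>\sigma$. So $\rho\in\mathscr S_\sigma$. A dilation by $c$ multiplies $g(0)$ by $c^\sigma$, so we may assume $g(0)=g_0$.

By (F1) and (F2), the functions $A=M/M_0$, $N$ and $N_0$ are entire, and

$$A(\sigma)=1,\qquad AN=N_0.$$

We show that $A$ is constant.

*Step 1: $A$ is bounded on $\mathbb R$ and has order at most one.* By (F2), $\psi-\psi_0$ is bounded. So (4) gives $1/C\le A(x)\le C$ for $x>0$. For $x\ge1$, it follows that

$$N(-x)=\mathbb E[T^x]\ge\mathbb E\Big[\sum_jJ_j^x\Big]=M(x)\ge c\,\Gamma(x-\sigma).$$

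The density of $T_0$ is a constant times $e^{-t}$ times a $\sigma$-stable density, and the latter is bounded by $Ct^{-1-\sigma}$. Hence $N_0(-x)\le C\,\Gamma(x-\sigma)$ for $x\ge1$. Together with continuity on $[-1,0]$, this gives a constant $C_0$ with $|A|\le C_0$ on $\mathbb R$.

Since $M(n)\le C\,\Gamma(n-\sigma)$, facts (F2) and (F4) and the bound $|N(s)|\le N(\operatorname{Re}s)$ show that $N$ has order at most one. The same holds for $N_0$. An entire quotient of two entire functions of order at most one again has order at most one, so this is true of $A$.

*Step 2: $A$ is bounded on $\mathbb C$.* For $y\ge1$,

$$\frac{\Gamma(y)}{|\Gamma(y+it)|}=\prod_{n\ge0}\Big(1+\frac{t^2}{(y+n)^2}\Big)^{1/2}\le e^{t^2/y}.$$

Fix $\theta\in(0,\pi/2)$, and write $s=\sigma+1+re^{i\varphi}$, $y=1+r\cos\varphi$ and $t=r\sin\varphi$. For $0\le\varphi\le\theta$,

$$|A(s)|\le\frac{M(\operatorname{Re}s)}{|M_0(s)|}\le C_0\,\frac{\Gamma(y)}{|\Gamma(y+it)|}\le C_0\,e^{t\tan\theta}. \tag{22}$$

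Thus $A(s)e^{is\tan\theta}$ is bounded by $C_0$ on both boundary rays of the sector $\theta\le\varphi\le\pi$. This sector has opening less than $\pi$, and the function has order at most one. By the Phragmén–Lindelöf principle, it is bounded by $C_0$ throughout the sector.

The final bound in (22) therefore holds on the whole upper half-plane. Since $C_0$ does not depend on $\theta$, letting $\theta\downarrow0$ gives $|A|\le C_0$ there, and by conjugation on all of $\mathbb C$. Liouville's theorem yields $A\equiv1$. Hence $M=M_0$ and $\rho=\rho_0$. ∎
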